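# Classifying, Dimension and Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the paradigm of Jain, Martin and Stephan, a classifier reads a text for a language and has to find, in the limit, which members of a given finite set belong to it. A bound on its mind changes that is independent of the finite set does not make a class learnable. We determine what such a bound measures. A class can be classified with $k$ mind changes iff its texts can be computably turned into enumerations of prime ideals of a computably presented ring of Krull dimension at most $k$, with membership in the language read off as membership in the ideal. We then allow any recoding of the data that can be carried out on texts in both directions. Without computability requirements, the best recoding of a metrisable class costs exactly its topological dimension, and the worst recoding of a class containing no copy of the co-singletons costs exactly as many mind changes as learning. For inclusion-free indexed families, which include all indexed families of total functions, the last equality also holds for computable recodings, classifiers and learners, where hypotheses are indices of the family.

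**Keywords.** Multiclassification; Mind changes; Robust learning; Krull dimension; Inductive inference.

## 1 Introduction

A learner in the sense of Gold [Gol67] has to converge to a description of a whole language. Jain, Martin and Stephan [JMS13] studied a more modest aim: given a finite set $D$, converge to $L\cap D$, where $L$ is the language being enumerated. This is always possible with $|D|$ mind changes, so the interesting classes are those for which fewer suffice.

As $D$ grows, the task approaches identification, and they asked how far successful classification makes learning possible. Their answers were mostly negative. There are classes that can be classified with no mind change and are not even behaviourally correctly learnable. Their positive results require consistency, together with further constraints. A similar gap was recently found for computable online learning [DKS24].

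Two questions remain. If the number of mind changes of a classifier does not measure the difficulty of learning, what does it measure? And is the gap between the two paradigms a property of the class, or of the way its data are written?

The answer to the first question is dimension. We show that, for every class, the least number of mind changes is the least Krull dimension of a ring in whose prime ideals the class can be represented. For each $k$, a single ring represents all classes that can be classified with $k$ mind changes.

For the second question, call two classes presentations of each other if texts can be translated back and forth between them. A change of presentation neither adds nor removes information. We show that, under the hypotheses given in the abstract, a class can be classified with $k$ mind changes in all its presentations iff it can be learnt with $k$ mind changes. There is even one presentation in which saving a single mind change, on all tasks of some fixed size, already yields a learner.

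The closest earlier work is as follows. Mind changes of learners are governed by the Cantor–Bendixson rank [LS06], and Stephan and Ventsov [SV01] related the learning of ideals to chain conditions on the ring. Whether separations survive transformations of the data is the subject of robust learning, where many of them do [Ful90, JSW01]. Our ring is obtained by an effective version of a construction of Hochster [Hoc69], and our upper bound for metrisable classes uses an embedding theorem of Tsuiki [Tsu01]. Further credits accompany the results.

Section 2 gives the definitions and two examples. Section 3 deals with dimension: Theorem 9 is the characterisation by Krull dimension, and Theorem 10 treats the best presentation of a metrisable class. In Section 4, Theorem 12 equates the worst presentation with learning, without computability requirements. Section 5 gives the computable counterparts. Theorem 14 covers inclusion-free indexed families and also compares the two paradigms language by language. Theorem 15 covers indexed families with decidable inclusion, using arbitrary uniformly decidable predicates.

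## 2 Definitions and examples

### 2.1 General notation, learnability and classification

A *language* is any subset of $\mathbb N$, so our results cover in particular the classes of r.e. languages considered in [JMS13]. A *text* for $L$ is an infinite enumeration of $L$, possibly with repetitions and pauses. The set of numbers occurring in a finite sequence $\sigma$ is $\mathrm{cnt}(\sigma)$.

Learners and classifiers may output ?, meaning that they make no guess. To count *mind changes*, delete every ? from the sequence of outputs and count the adjacent pairs that differ. Learners and classifiers are partial computable unless they are called *general*, in which case they are arbitrary functions.

**Definition 1** ([JMS13]). A *task* is a finite set $D\subseteq\mathbb N$. A classifier $C$ *solves* $D$ on a class $\mathcal L$ if, for every $L\in\mathcal L$ and every text for $L$, the values $C(\sigma,D)$ on the initial segments $\sigma$ are defined and converge to $L\cap D$. It *classifies $\mathcal L$ with $k$ mind changes* if it solves every task and makes at most $k$ mind changes on each such text.

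This is In-classification in [JMS13]. There the bound is imposed on all sequences, which makes no difference, since a classifier can repeat its last guess instead of ? and stop after $k$ changes.

A general learner outputs languages, and learns $\mathcal L$ if it converges to $L$ on every text for $L\in\mathcal L$. An *indexed family* is a list $(L_i)_{i\in I}$ without repetitions, where $I$ is recursive and $x\in L_i$ is decidable from $x$ and $i$. A learner for an indexed family has to converge to $i$ on every text for $L_i$; in particular, it yields an Ex-learner. The family is *inclusion-free* if $L_i\not\subseteq L_j$ whenever $i\ne j$. Families of graphs of total functions are inclusion-free, so this case includes learning from informant.

### 2.2 Presentations

For finite $F$, put $[F]=\{L\in\mathcal L\mid F\subseteq L\}$. These sets form a base for a topology on $\mathcal L$. Topological terms refer to this topology, except for compactness, which refers to the Cantor space $2^{\mathbb N}$.

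An *operator* $\Phi$ is given by a set of axioms $(F,y)$ with $F$ finite. The set $\Phi(L)$ consists of all $y$ for which some axiom $(F,y)$ has $F\subseteq L$. So $\Phi$ turns texts for $L$ into texts for $\Phi(L)$. It is *computable* if its set of axioms is r.e.

**Definition 2.** A *presentation* of $\mathcal L$ is a class $\{\Phi(L)\mid L\in\mathcal L\}$, where $\Phi,\Psi$ are operators with $\Psi(\Phi(L))=L$ for all $L\in\mathcal L$. A presentation of an indexed family is *computable* if $\Phi$ and $\Psi$ are computable and $(\Phi(L_i))_{i\in I}$ is again an indexed family.

The presentations of $\mathcal L$ are exactly its homeomorphic copies. For instance, open sets $U_0,U_1,\dots$ can be *added* to the data, by replacing $L$ with
$$\{2x\mid x\in L\}\cup\{2n+1\mid L\in U_n\}.$$

A general learner for $\mathcal L$ gives a general classifier for every presentation: translate the text with $\Psi$, and answer $\Phi(L)\cap D$ whenever the learner conjectures $L$. This adds no mind change. For indexed families and computable presentations, it preserves computability.

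### 2.3 Illustrative examples

The first example shows that the presentation matters.

**Example 3.** Every class of graphs of total functions can be classified with no mind change, by waiting for the values at all arguments mentioned in the task. Now take the functions of finite support and add, for each $r$, the open set of functions with at least $r$ nonzero values. The task made of the new data for $r=1,\dots,n$ needs $n$ mind changes. Indeed, after each correct answer, one can pass to a function that agrees with the data shown and has one more nonzero value.

Let $\mathrm{COSINGLE}=\{\mathbb N\setminus\{x\}\mid x\in\mathbb N\}$, which carries the cofinite topology. The second example shows that Theorems 12 and 14 fail if their hypotheses are simply dropped.

**Example 4.** The indexed family $\mathrm{COSINGLE}\cup\{\mathbb N\}$ has no general learner, since $\mathbb N$ has no tell-tale [Ang80]. Yet one mind change suffices for classification in every presentation.

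Given $D$, choose a finite $F$ with $\Phi(F)\cap D=\Phi(\mathbb N)\cap D$. Translate the text back, and wait until at most one member of $F$ is missing. While $x$ is missing, answer $\Phi(\mathbb N\setminus\{x\})\cap D$. Once none is missing, answer $\Phi(\mathbb N)\cap D$. This classifier is computable if the presentation is.

## 3 Classification versus dimension

We begin with a lower bound. For $\mathcal Y\subseteq\mathcal L$ and $x\in\mathbb N$, put
$$\partial_x\mathcal Y=\overline{\mathcal Y\cap[\{x\}]}\setminus[\{x\}],$$
where the closure is taken in $\mathcal L$. The operation $\partial_x$ is monotone and commutes with finite unions.

**Proposition 5.** *If $\partial_{x_k}\cdots\partial_{x_1}\mathcal L\neq\emptyset$, then every general classifier that solves $\{x_1,\dots,x_k\}$ on $\mathcal L$ makes at least $k$ mind changes on some text for a member of $\mathcal L$.*

*Proof.* Put $\mathcal Y_0=\mathcal L$ and $\mathcal Y_j=\partial_{x_j}\mathcal Y_{j-1}$. Enumerate some $H_k\in\mathcal Y_k$ until the classifier is correct for $H_k$. We have $x_k\notin H_k$, and some $H_{k-1}\in\mathcal Y_{k-1}$ contains $x_k$ and all data shown so far. Continue with a text for $H_{k-1}$ until the classifier is correct again. This forces a mind change, and the step can be carried out $k$ times. □

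The *height* of a class is the supremum of the $k$ for which it contains a chain $H_0\subsetneq\dots\subsetneq H_k$. Every language lies in the closure of each of its supersets, so such a chain forces $k$ mind changes.

A *$\Pi^0_1$ class* is an effectively closed subset of Cantor space. We repeatedly use that, by compactness, emptiness of a $\Pi^0_1$ class is an r.e. property of its index. For these classes, chains are the only obstacle to classification.

**Theorem 6.** *A $\Pi^0_1$ class $\mathcal U$ can be classified with $k$ mind changes iff its height is at most $k$.*

*Proof.* Necessity has just been noted. Suppose that the height is at most $k$, and fix a task $D$. For any set $F$, an *$r$-chain over $F$* is a sequence $H_1\subseteq\dots\subseteq H_r$ in $\mathcal U$ such that $F\subseteq H_1$ and
$$F\cap D\subsetneq H_1\cap D\subsetneq\dots\subsetneq H_r\cap D.$$
For finite $F$, the absence of an $r$-chain over $F$ is r.e., uniformly in $D$, $F$ and $r$.

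Suppose that the classifier has issued $j\le k$ guesses and has read $\sigma$. It issues $S=\mathrm{cnt}(\sigma)\cap D$ as a new guess if both of the following hold.

- $S$ differs from its last guess, if any.
- For some $F\subseteq\mathrm{cnt}(\sigma)$ with $F\cap D=S$, it confirms within $|\sigma|$ steps that there is no $(k+1-j)$-chain over $F$.

It stops after $k+1$ guesses, so it makes at most $k$ mind changes.

Let $H\in\mathcal U$ be the target, and let $h$ be the greatest length of a chain over $H$. Then $h\le k$. By compactness, there is a finite $F$ with $H\cap D\subseteq F\subseteq H$ over which there is no $(h+1)$-chain.

Suppose that exactly $j$ guesses are ever issued, and that either $j=0$ or the last guess is wrong. We claim that $h\le k-j$, which is clear for $j=0$. Otherwise the last guess was justified by some $F'\subseteq H$, with $F'\cap D\subsetneq H\cap D$, over which there is no $(k+2-j)$-chain. But $H$ followed by an $h$-chain over $H$ is an $(h+1)$-chain over $F'$. This proves the claim.

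Hence $j\le k$ and there is no $(k+1-j)$-chain over $F$. So a further guess is eventually issued, a contradiction. □

A ring is *computably presented* if it is given as $\mathbb Z[y_0,y_1,\dots]/J$ for an r.e. ideal $J$. Its elements are named by polynomials, and an ideal is identified with the set of names of its members. The prime ideals then form a $\Pi^0_1$ class, whose height is the Krull dimension. By Theorem 6, classifying them takes exactly that many mind changes, whether or not the ring is Noetherian.

Conversely, every $\Pi^0_1$ class comes from a ring. Apart from effectivity, this is a case of Hochster's theorem [Hoc69], and the use of valuations below is his idea.

**Proposition 7.** *For every nonempty $\Pi^0_1$ class $\mathcal U$, there are a computably presented ring $R$, a computable sequence $(b_n)$ in $R$ and an order isomorphism $H\mapsto P_H$ from $(\mathcal U,\subseteq)$ onto the prime ideals of $R$, such that $H=\{n\mid b_n\in P_H\}$. This map is given by a computable operator.*

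*Proof.* Let $\mathbb K=\mathbb Q(z_0,z_1,\dots)$. For $S\subseteq\mathbb N$ and a nonzero polynomial $p$, let $v_S(p)$ be the least total degree, in the variables $z_n$ with $n\in S$, of a monomial of $p$. This extends to a valuation on $\mathbb K$, with $v_S(0)=\infty$.

Let $R$ consist of the functions $f:\mathcal U\to\mathbb K$ such that:

1. for some $m$, $f(H)$ depends only on $H\cap[0,m)$;
2. $f(H)\in\mathbb Q(z_n: n\notin H)$ for all $H$;
3. $v_{H'\setminus H}(f(H)-f(H'))>0$ whenever $H\subseteq H'$.

In condition 3, $f(H')$ is zero or has valuation $0$. So $f(H)$ and $f(H')$ lie in the valuation ring and are congruent modulo its maximal ideal. It follows that $R$ is a ring under pointwise operations, and that $Z(f)=\{H\mid f(H)=0\}$ is closed upwards in $\mathcal U$.

Put $b_n(H)=0$ if $n\in H$, and $b_n(H)=z_n$ otherwise. Then $b_n\in R$. The set $P_H=\{f\mid f(H)=0\}$ is a prime ideal, $H=\{n\mid b_n\in P_H\}$, and $P_H\subseteq P_{H'}$ iff $H\subseteq H'$.

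We next show that if $Z(f)\subseteq Z(g)$, then $f$ divides a power of $g$. Choose $N\ge 1$ larger than the degrees of the numerators of the finitely many nonzero values of $f$. Put $q=g^N/f$ outside $Z(f)$ and $q=0$ on $Z(f)$. Then $fq=g^N$, and only condition 3 needs checking for $q$. Let $H\subseteq H'$ and $v=v_{H'\setminus H}$.

- If $f(H')\ne0$, then $f(H)$ and $f(H')$ are congruent units of the valuation ring, so $q(H)$ and $q(H')$ are congruent.
- If $f(H')=0\ne f(H)$, then $g(H')=0$ and so $v(g(H))\ge1$. Hence $v(q(H))\ge N-v(f(H))>0$, while $q(H')=0$.
- If $f(H)=0$, then $q(H)=q(H')=0$.

Now let $P$ be any prime ideal. Consider the sets $Z(f)$ for $f\in P$ and the complements of the sets $Z(g)$ for $g\notin P$. Since $\mathbb K$ can be ordered, sums of squares and products bring any finite intersection of them into the form $Z(f)\setminus Z(g)$, with $f\in P$ and $g\notin P$. This set is nonempty, as otherwise a power of $g$ would lie in $P$. By compactness, some $H$ lies in all these sets, and then $P=P_H$.

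It remains to check effectivity. A function satisfying condition 1 is given by a finite table. Conditions 2 and 3, and the statement that a table vanishes on $\mathcal U$, each say that some $\Pi^0_1$ class is empty. So the tables of $R$ and the polynomial relations among them can be enumerated, which presents $R$. Finally, since $Z(f)$ is closed upwards, compactness shows that $f\in P_H$ iff some finite $F\subseteq H$ is contained in no member of $\mathcal U\setminus Z(f)$. This condition on $(F,f)$ is r.e. □

**Definition 8.** A computably presented ring $R$ *represents* $\mathcal L$ if there are a computable sequence $(a_n)$ in $R$ and an algorithm with the following property. When reading any text for any $L\in\mathcal L$, it enumerates a prime ideal $P$ of $R$ such that $L=\{n\mid a_n\in P\}$. The ideal may depend on the text.

The main result of this section makes no assumption on the class.

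**Theorem 9.** *For every $k$ there is a computably presented ring $R_k$ of Krull dimension $k$ such that, for every class $\mathcal L$, the following are equivalent.*

1. *$\mathcal L$ can be classified with $k$ mind changes.*
2. *$R_k$ represents $\mathcal L$.*
3. *Some computably presented ring of Krull dimension at most $k$ represents $\mathcal L$.*

*Proof.* A *record* consists of a language $L$ and, for every $n$, a sequence
$$S^n_0\subsetneq\dots\subsetneq S^n_{j_n}=L\cap[0,n)\qquad\text{with }j_n\le k.$$
Code it by the set of all $2x$ with $x\in L$, together with odd codes for all triples $(n,j,S^n_j)$. The codes of records form a $\Pi^0_1$ class $\mathcal U_k$, because the condition for each $n$ involves only finitely many numbers.

If one code is included in another, then each sequence of the first record is an initial segment of the corresponding sequence of the second. If the two languages are also equal, then so are the records. Hence the languages strictly increase along a chain in $\mathcal U_k$. For a finite chain, choose $n$ so that they strictly increase below $n$. Then $j_n$ strictly increases too, so $\mathcal U_k$ has height at most $k$. Let $R_k$ be the ring given by Proposition 7, and put $a_n=b_{2n}$.

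To prove that 1 implies 2, run the classifier on all tasks $[0,n)$ in parallel. For each $n$, write down its guess whenever this guess equals the set of data below $n$ that it has read, and differs from the last set written down. These sets strictly increase, there are at most $k+1$ of them, and the last is $L\cap[0,n)$. We thus enumerate the code $H$ of a record for $L$, and from it the ideal $P_H$.

Clearly 2 implies 3. If 3 holds, then a task $D$ is solved by applying the classifier of Theorem 6 to the enumeration of $P$ and the task $\{a_n\mid n\in D\}$. So 3 implies 1.

Finally, a chain of $k+1$ finite sets needs exactly $k$ mind changes, so the dimension of $R_k$ is exactly $k$. □

A second notion of dimension appears when one looks for the best presentation. Recall that only the empty space has small inductive dimension $-1$, and that a space has dimension at most $k$ if it has a base of open sets whose boundaries have dimension at most $k-1$. For separable metrisable spaces, this agrees with covering dimension [Eng95].

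We use the following theorem of Tsuiki [Tsu01]. Let $\mathcal T_k$ be the class of graphs of partial functions from $\mathbb N$ into a fixed finite alphabet, with at least two letters, that are undefined on at most $k$ arguments. Then every separable metrisable space of dimension at most $k$ is homeomorphic to a subclass of $\mathcal T_k$.

**Theorem 10.** *If some presentation of $\mathcal L$ has a general classifier with $k$ mind changes, then $\mathcal L$ has small inductive dimension at most $k$. If $\mathcal L$ is metrisable, the converse holds.*

*Proof.* Dimension is invariant under homeomorphisms, so assume that $\mathcal L$ itself has such a classifier. By Proposition 5, any $k+1$ successive operations $\partial_x$ reduce $\mathcal L$ to $\emptyset$.

We show by induction on $k\ge-1$ that every closed $\mathcal Y\subseteq\mathcal L$ with this property has dimension at most $k$. For $k=-1$, $\mathcal Y$ is empty. For $k\ge 0$, the boundary of $[F]\cap\mathcal Y$ in $\mathcal Y$ is closed and included in $\bigcup_{x\in F}\partial_x\mathcal Y$. So any $k$ operations reduce this boundary to $\emptyset$, and its dimension is at most $k-1$.

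For the converse, $\mathcal T_k$ is a $\Pi^0_1$ class of height $k$. Apply Tsuiki's theorem and Theorem 6. □

For instance, identify a point of $\mathbb R^n$ with the set of open rational boxes that contain it. Some presentation of this class can be classified with $n$ mind changes, and none with fewer.

## 4 Classification versus general learnability

We turn to the worst presentation. Let $\mathcal L^{(0)}=\mathcal L$, and obtain $\mathcal L^{(j+1)}$ from $\mathcal L^{(j)}$ by removing its isolated members. A class is *scattered* if each of its nonempty subclasses has an isolated member.

If $\mathcal L^{(k+1)}=\emptyset$, then $\mathcal L$ has a general learner with $k$ mind changes [LS06]. On data $F$, this learner takes the greatest $j$ with $[F]\cap\mathcal L^{(j)}\ne\emptyset$, and conjectures the member of that set if there is only one.

Call a class *COSINGLE-free* if none of its subclasses is a presentation of COSINGLE. Every Hausdorff class is COSINGLE-free. The next proposition is close to de Brecht's analysis of spaces without isolated points [dB18]; we give a direct proof.

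**Proposition 11.** *If $\mathcal L$ is COSINGLE-free and $\mathcal L^{(k)}\ne\emptyset$, then $\mathcal L$ has a scattered subclass $\mathcal S$ with $\mathcal S^{(k)}\ne\emptyset$.*

*Proof.* If $\mathcal L$ is scattered, there is nothing to prove. Otherwise, pass to a subclass and assume that $\mathcal L$ is nonempty and has no isolated member. Every nonempty open set is then infinite, since a maximal member of a finite open set is isolated.

*Case 1: in some nonempty open set $V$, any two nonempty open subsets meet.* Put $A=\bigcup V$. Every finite subset of $A$ is contained in infinitely many members of $V$. Choose distinct $H_n\in V$ with $A\cap[0,n]\subseteq H_n$. By Ramsey's theorem, infinitely many of them are pairwise comparable or pairwise incomparable.

In the second case, every point of the resulting subclass is closed and every nonempty open set is cofinite. The subclass is then homeomorphic to COSINGLE, which is excluded. So there is a chain of $k+1$ languages, and it serves as $\mathcal S$.

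*Case 2: every nonempty open set has two disjoint nonempty open subsets.* We show by induction on $k$ that every nonempty open $V$ includes a suitable $\mathcal S$. For $k=0$, take one language. For $k>0$, fix $L\in V$.

We construct decreasing open sets $W_n$ with $L\in\overline{W_n}$, starting from $W_0=V$. Choose disjoint nonempty open subsets $A,B$ of $W_n\cap[L\cap[0,n]]$. The union of $W_n\setminus\overline A$ and $W_n\setminus\overline B$ includes $A$, so it is dense in $W_n$. Hence $L$ is in the closure of one of these two sets, say the first. Put $V_n=A$ and $W_{n+1}=W_n\setminus\overline A$.

The open sets $V_n$ are pairwise disjoint and omit $L$, and every neighbourhood of $L$ includes almost all of them. By induction, choose scattered $\mathcal S_n\subseteq V_n$ with $\mathcal S_n^{(k-1)}\neq\emptyset$. Then $\mathcal S=\{L\}\cup\bigcup_n\mathcal S_n$ is scattered and $L\in\mathcal S^{(k)}$. □

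On scattered spaces, iterated boundaries of open sets measure the Cantor–Bendixson rank, as is known from modal logic [BBLM17]. Together with Proposition 11, this idea gives the following.

**Theorem 12.** *Every COSINGLE-free class $\mathcal L$ has a presentation $\mathcal L^*$ such that, for every $k$, the following are equivalent.*

1. *$\mathcal L$ has a general learner with $k$ mind changes.*
2. *Every presentation of $\mathcal L$ has a general classifier with $k$ mind changes.*
3. *Every task of size at most $k+1$ is solved on $\mathcal L^*$ by some general classifier with $k$ mind changes.*

*Proof.* Whatever $\mathcal L^*$ is, 1 implies 2 and 2 implies 3.

For each $m$ with $\mathcal L^{(m)}\ne\emptyset$, take a scattered subclass $\mathcal S$ with $\mathcal S^{(m)}\ne\emptyset$. Choose open sets $U_1,\dots,U_m$ of $\mathcal L$ such that $U_j\cap\mathcal S=\mathcal S\setminus\mathcal S^{(j)}$. Isolated points are dense in a scattered space, so
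$$\mathcal S^{(j)}\subseteq\overline{\mathcal S^{(j-1)}\cap U_j}\setminus U_j .$$

Obtain $\mathcal L^*$ by adding all these open sets, for all such $m$. By Proposition 5, the task made of the data for $U_1,\dots,U_m$ needs $m$ mind changes. So 3 implies $\mathcal L^{(k+1)}=\emptyset$, which implies 1. □

Consider the class of retraceable sets in [JMS13, Theorem 8], which is classified there with no mind change. It is Hausdorff and has no isolated member. By the proof above, it has a presentation in which, for every $n$, some task of size $n$ needs $n$ mind changes.

## 5 Classification versus learnability of indexed families

The open sets used in Theorem 12 need not be effective. Moreover, topological rank does not determine how many mind changes a computable learner needs. We therefore build the presentation from the behaviour of the classifiers. Once a classifier has committed itself on one language, all later languages that fit the data it has seen receive a new datum.

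Let $C_0,C_1,\dots$ be an effective list of all classifiers.

**Proposition 13.** *Let $(L_i)_{i\in I}$ be an inclusion-free indexed family. There are a computable presentation $\mathcal L^*=(L_i^*)_{i\in I}$ and tasks $D_{e,K}$ of size $K$ with the following property. If $C_e$ solves $D_{e,K}$ on $\mathcal L^*$, then one can compute, uniformly in $e$, $K$ and $i$, a number $\ell(i)\le K$ and a finite set $F(i)\subseteq L_i$ such that:*

*(a) on some text for $L_i^*$, $C_e$ makes at least $\ell(i)$ mind changes on $D_{e,K}$;*

*(b) if $F(j)\subseteq L_i$ and $i\ne j$, then $\ell(i)\ge\min(K,\ell(j)+1)$.*

*Proof.* For $g=\langle e,K\rangle$, put $D_g=\{2\langle g,r\rangle+1\mid 1\le r\le K\}$. By recursion on $i\in I$, simultaneously for all $g$, we define a level $\ell_g(i)$, a finite set $V_g(i)\subseteq L_i$ and a time $t_g(i)\ge i$, possibly infinite. If the time is finite, we also define a sequence $\sigma_g(i)$ and a finite set $F_g(i)\subseteq L_i$.

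*Step 1.* Consider all $j$ with $t_g(j)<i$ and $F_g(j)\subseteq L_i$. If there is none, put $\ell_g(i)=0$ and $V_g(i)=\emptyset$. Otherwise take the least such $j$ among those of greatest level, and put
$$\ell_g(i)=\min(K,\ell_g(j)+1),\qquad V_g(i)=F_g(j)\cup\{\min(L_i\setminus L_j)\}.$$

*Step 2.* Put
$$L_i^*=\{2x\mid x\in L_i\}\cup\{2\langle g,r\rangle+1\mid g\in\mathbb N,\ 1\le r\le\ell_g(i)\}.$$

*Step 3.* Search in stages for a sequence $\sigma$ with $\mathrm{cnt}(\sigma)\subseteq L_i^*$ such that $C_e$, on task $D_g$, is defined on all initial segments of $\sigma$, makes at least $\ell_g(i)$ mind changes along $\sigma$, and ends with the guess $L_i^*\cap D_g$. Let $t_g(i)$ be the least stage $t\ge i$ by which such a sequence has been found. Let $\sigma_g(i)$ be the first one found.

*Step 4.* If the search succeeds, let $F_g(i)$ consist of:

- all $x$ such that $2x$ occurs in $\sigma_g(i)$;
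- all members of $V_{g'}(i)$, for each $g'$ such that a member of $D_{g'}$ occurs in $\sigma_g(i)$;
- the numbers $\min(L_i\setminus L_h)$, for all $h\in I$ with $h\le t_g(i)$ and $h\ne i$.

The minima exist because the family is inclusion-free. Step 1 needs only finitely many stages of the searches for indices below $i$. So, by induction on $i$, the functions $\ell$ and $V$ are total and computable, however the classifiers behave. Hence $\mathcal L^*$ is an indexed family.

If $F_g(j)$ is defined and included in $L_i$, and $i\ne j$, then $i>t_g(j)$ by the last clause of Step 4. So $j$ is considered in Step 1 for $i$, which proves (b). From (b) and the definition of $V_g$, we get, for all $i,h\in I$,
$$V_g(i)\subseteq L_h\ \Longrightarrow\ \ell_g(h)\ge\ell_g(i).\tag{$*$}$$

Take the operator with the axioms $(\{x\},2x)$, and $(V_g(i),2\langle g,r\rangle+1)$ for $1\le r\le\ell_g(i)$. By $(*)$, it maps each $L_h$ to $L_h^*$. Keeping the even data and halving them inverts it. So $\mathcal L^*$ is a computable presentation. By $(*)$ and Step 4, we also have
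$$F_g(j)\subseteq L_i\ \Longrightarrow\ \mathrm{cnt}(\sigma_g(j))\subseteq L_i^*.\tag{$**$}$$

Now suppose that $C_e$ solves $D_g$. It remains to show that every search for $g$ succeeds, since this gives (a) and makes $F_g$ total. If $\ell_g(i)=0$, any long enough initial segment of a text for $L_i^*$ will do.

Otherwise let $j$ be the index chosen in Step 1. By $(**)$, $\sigma_g(j)$ extends to a text for $L_i^*$, on which $C_e$ eventually guesses $L_i^*\cap D_g$. Along $\sigma_g(j)$ it has already made $\ell_g(j)$ mind changes, which suffices if $\ell_g(j)=K$. If not, then $\ell_g(i)=\ell_g(j)+1$. The correct answers for $L_i^*$ and $L_j^*$ then differ, so one more mind change occurs. □

We can now give the computable counterpart of Theorem 12. Its last part applies even when no constant bounds the mind changes on the whole family. Let $\mathrm{mc}(C,L)$ be the supremum of the numbers of mind changes of $C$, over all tasks and all texts for $L$.

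**Theorem 14.** *Every inclusion-free indexed family $\mathcal L$ has a computable presentation $\mathcal L^*$ such that, for every $k$, the following are equivalent.*

1. *$\mathcal L$ can be learnt with $k$ mind changes.*
2. *Every computable presentation of $\mathcal L$ can be classified with $k$ mind changes.*
3. *Some classifier solves all tasks of size $k+1$ on $\mathcal L^*$ with $k$ mind changes.*

*Moreover, let $C$ solve all tasks on $\mathcal L^*$, and let $\gamma:\mathbb N\to\mathbb N$ be computable, nondecreasing and unbounded. Then some learner learns $\mathcal L$ and, whenever $b=\mathrm{mc}(C,L_i^*)$ is finite, makes at most $b+\gamma(b)$ mind changes on every text for $L_i$.*

*Proof.* Take $\mathcal L^*$ from Proposition 13. We prove the last part first. Let $C=C_e$, and let $K_s$ be the least $n$ with $\gamma(n)>s$. Write $\ell_s$ and $F_s$ for the functions obtained from $D_{e,K_s}$.

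Suppose that the learner has issued $m$ conjectures and has read $\sigma$. It finds the least $i\le|\sigma|$ in $I$ with $\mathrm{cnt}(\sigma)\subseteq L_i$, if there is one. It conjectures $i$ if $i$ differs from its last conjecture and
$$F_0(i)\cup\dots\cup F_m(i)\subseteq\mathrm{cnt}(\sigma).$$

On a text for $L_h$, the least consistent index is eventually $h$, because the family is inclusion-free. So the conjectures form a finite sequence $i_0,\dots,i_m$ ending with $h$.

For $s\le r<m$, the set $F_s(i_r)$ has been seen before $i_{r+1}$ is conjectured, so it is included in $L_{i_{r+1}}$. Let $b=\mathrm{mc}(C,L_h^*)$. By (a) and (b), for all $s\le m$,
$$b\ \ge\ \ell_s(h)\ \ge\ \min(K_s,\,m-s).$$
If $b$ is finite, take $s=\gamma(b)$, so that $K_s>b$. Either $s>m$ or the inequality gives $m-s\le b$. In both cases, $m\le b+\gamma(b)$.

To prove that 3 implies 1, use the same learner with $K_s=k+1$ for all $s$. Only the task $D_{e,k+1}$ is involved. Taking $s=0$ gives $k\ge\min(k+1,m)$, so $m\le k$. Finally, 1 implies 2 by Section 2.2, and 2 clearly implies 3. □

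Theorem 14 covers COSINGLE itself, which cannot be learnt with a bounded number of mind changes. So COSINGLE has a computable presentation in which no classifier saves a mind change on all tasks of any given size. By Example 4, a general classifier needs only one mind change there.

Example 4 also shows that membership tasks do not suffice once inclusions are allowed. The paradigm of [JMS13], however, admits arbitrary predicates. Call a sequence $P=(p_n)$ of predicates *uniformly decidable* on $(L_i)_{i\in I}$ if $p_n(L_i)$ is computable from $n$ and $i$. A *$P$-classifier* is defined as in Definition 1, with $\{n\in D\mid p_n(L)\}$ as the correct answer.

**Theorem 15.** *Let $\mathcal L=(L_i)_{i\in I}$ be an indexed family for which $L_i\subseteq L_j$ is decidable. Then $\mathcal L$ can be learnt with $k$ mind changes iff, for every uniformly decidable $P$, it can be $P$-classified with $k$ mind changes.*

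*Proof.* A learner gives a $P$-classifier by evaluating the predicates on its conjectures.

For the converse, membership predicates are uniformly decidable, so $\mathcal L$ has height at most $k$. We use a standard online partition into antichains (see [Kie86]). Label $i$ with the lengths of the longest chains below and above $L_i$ among the $L_j$ with $j\le i$. There are finitely many labels. If $j<i$ and $L_j\subsetneq L_i$, the first component is larger for $i$ than for $j$; if $L_j\supsetneq L_i$, the second is. So the languages with a given label form an inclusion-free indexed family $\mathcal A$.

The predicates "$L_i\in\mathcal A$ and $n\in L_i^*$" are uniformly decidable. Hence the presentation $\mathcal A^*$ of Proposition 13 can be classified with $k$ mind changes. Applying that proposition with $K=k+1$ to each $\mathcal A$, we get computable levels $\ell(i)\le k$ and finite sets $F(i)\subseteq L_i$.

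Let the *colour* of $i$ consist of its label and its level. There are finitely many colours, and by (b),
$$F(j)\subseteq L_i\text{ and }i\ne j\ \Longrightarrow\ i\text{ and }j\text{ have different colours}.$$

Finding the colour is a finite task made of decidable predicates, so some classifier $C$ solves it with $k$ mind changes. On input $\sigma$, the learner conjectures $i$ if $i\le|\sigma|$, $F(i)\subseteq\mathrm{cnt}(\sigma)\subseteq L_i$, and $C$ currently names the colour of $i$. At most one $i$ qualifies, and from some point on the index of the target does. Successive distinct conjectures have different colours, so the learner makes no more mind changes than $C$. □

## 6 Conclusion

The number of mind changes needed to classify a class is the least Krull dimension of a ring that represents it. This number depends on how the data are written. Without computability requirements, its least value over all presentations is the topological dimension if the class is metrisable, and its greatest value is the number of mind changes needed for learning if the class is COSINGLE-free. For inclusion-free indexed families the second statement holds effectively, so there the gap between classification and learning is due entirely to the presentation.

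We have not determined the best presentation of an arbitrary nonmetrisable class, for which Theorem 10 gives only a lower bound. Nor have we characterised the worst computable presentation of an indexed family with inclusions.

## References

[Ang80] Dana Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.

[BBLM17] Guram Bezhanishvili, Nick Bezhanishvili, Joel Lucero-Bryan and Jan van Mill. Krull dimension in modal logic. *Journal of Symbolic Logic*, 82:1356–1386, 2017.

[dB18] Matthew de Brecht. A generalization of a theorem of Hurewicz for quasi-Polish spaces. *Logical Methods in Computer Science*, 14(1), 2018.

[DKS24] Valentino Delle Rose, Alexander Kozachinskiy and Tomasz Steifer. Effective Littlestone dimension. arXiv:2411.15109, 2024.

[Eng95] Ryszard Engelking. *Theory of Dimensions, Finite and Infinite*. Heldermann, 1995.

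[Ful90] Mark Fulk. Robust separations in inductive inference. In *31st Annual Symposium on Foundations of Computer Science*, pages 405–410, 1990.

[Gol67] E. Mark Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[Hoc69] Melvin Hochster. Prime ideal structure in commutative rings. *Transactions of the American Mathematical Society*, 142:43–60, 1969.

[JMS13] Sanjay Jain, Eric Martin and Frank Stephan. Learning and classifying. *Theoretical Computer Science*, 482:73–85, 2013.

[JSW01] Sanjay Jain, Carl Smith and Rolf Wiehagen. Robust learning is rich. *Journal of Computer and System Sciences*, 62:178–212, 2001.

[Kie86] Henry Kierstead. Recursive ordered sets. In *Combinatorics and Ordered Sets*, volume 57 of *Contemporary Mathematics*, pages 75–102, 1986.

[LS06] Wei Luo and Oliver Schulte. Mind change efficient learning. *Information and Computation*, 204:989–1011, 2006.

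[SV01] Frank Stephan and Yuri Ventsov. Learning algebraic structures from text. *Theoretical Computer Science*, 268:221–273, 2001.

[Tsu01] Hideki Tsuiki. Computational dimension of topological spaces. In *Computability and Complexity in Analysis*, volume 2064 of *Lecture Notes in Computer Science*, pages 323–335, 2001.
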